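# An Efficient Bicriteria Approximation Scheme for the Precedence-Constrained Knapsack Problem on Orders with an Excluded Minor

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear function is easily maximized over the lower ideals of a partial order, but one knapsack constraint makes the problem hard to approximate. This paper considers orders that exclude a fixed order as a minor, where minors correspond to faces and coordinate projections of the polytope of ideals. The results apply to orders with planar or minor-free Hasse diagrams and to the cone orders of three-dimensional open-pit mining.

For profits of arbitrary sign and a fixed number of knapsack constraints, a randomized algorithm finds an ideal that exceeds each capacity by a factor of at most $1+\varepsilon$. Its loss, measured from the unconstrained optimum, is at most $1+\varepsilon$ times the least loss of a feasible ideal. The running time is polynomial, with an exponent independent of $\varepsilon$ and of the excluded minor. Side constraints of arbitrary sign are also handled, with an additive violation. One consequence is a bicriteria approximation scheme for minimum bisection in every class of graphs that excludes a minor.

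## 1 Introduction

Precedence constraints $x_j\le x_i$, together with the bounds $0\le x_i\le1$, define a polytope with integer vertices. Boyd [1988] asked what becomes of this polytope when a knapsack constraint is added. He observed that the dynamic program for the simple knapsack problem has no general counterpart here, and proposed that polyhedral methods might take its place. His objective coefficients have arbitrary sign. Applications require this, since a costly warehouse or a block of waste rock is selected only for the sake of what it makes available.

The facets found by Boyd were extended by Park and Park [1997], van de Leensel, van Hoesel, and van de Klundert [1999], and Boland et al. [2012]. Fully polynomial approximation schemes for nonnegative profits are known on some orders that support dynamic programming, notably trees (Johnson and Niemi [1983]) and two-dimensional orders (Kolliopoulos and Steiner [2007]). On general orders the problem is as hard to approximate as densest $k$-subhypergraph (Doron-Arad et al. [2024]).

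Let $z_0$ be the optimal value under the precedence constraints alone, and let $z^*$ be the optimal value when the knapsack constraint is imposed. On any order, Lagrangian relaxation finds an ideal that loses at most $(1+\varepsilon)(z_0-z^*)$ from $z_0$, but its weight may be $1+1/\varepsilon$ times the capacity (cf. Hayrapetyan et al. [2005]). The purpose of the present work is to show that both factors can be made $1+\varepsilon$ as soon as one order is excluded as a minor. With $m$ side constraints and an excluded order on $h$ elements, the expected running time is $F(h,m,\varepsilon)$ times a fixed polynomial in the input length.

The algorithm also accepts side constraints with coefficients of both signs, such as blending constraints or equations. Each is then violated by at most $\varepsilon$ times the sum of the absolute values of its coefficients. In this form the problem contains minimum bisection. The closest earlier result is the bicriteria scheme of Fox, Klein, and Mozes [2015] for bisection in planar graphs, which rests on planar duality. We obtain their approximation guarantee for all graphs with an excluded minor, also for directed cuts and vertex separators, and with an exponent independent of $\varepsilon$.

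A separator theorem does not give these results directly. The profits and costs on a separator may be far larger than $z_0-z^*$, so they cannot be discarded. We instead write the loss as a nonnegative combination of the slacks of the precedence constraints and regard the multipliers as capacities.

- If this network carries little flow of two specified kinds, a fractional estimate of the optimal solution can be rounded at almost no cost.
- Otherwise the flow either improves the estimate or moves part of the loss into a linear function with small total coefficients. Such a function can be treated as one more side constraint.

The second case can occur only a bounded number of times.

Several ingredients are borrowed. We use the separator theorem of Korhonen and Lokshtanov [2024]. The study of separators through flows and their crossings is due to Leighton and Rao [1999], Matoušek [2014], and Lee [2017]. Proposition 4 is a sampling argument in the manner of Clarkson and Shor [1989]. The estimate is improved as in the weak regularity lemma of Frieze and Kannan [1999], in the form given by Trevisan, Tulsiani, and Vadhan [2009].

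The results have clear limits. The algorithm is randomized, the side constraints are met only approximately, and $F$ is far too large for practical use. The error in the objective is relative to $z_0-z^*$, and not to $z^*$.

Section 2 collects notation and background. Section 3 states the problem and identifies the orders to which the results apply. Section 4 proves two separator results, and Section 5 establishes the alternative between flows and rounding. The algorithm is presented in Section 6 and its consequences in Section 7.

## 2 Background and Notation

Let $(V,\preceq)$ be a partial order on $n$ elements. An *ideal* is a set $S$ such that $j\in S$ and $i\preceq j$ imply $i\in S$. The ideal generated by a set $S$ is $\ell(S)$, and the incidence vector of $S$ is $x^S$. The polytope

$$O=\{x\in[0,1]^V: x_j\le x_i\text{ whenever }i\preceq j\}$$

has the incidence vectors of the ideals as its vertices.

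For an affine function $\phi$ we write $\phi_v$ for the coefficient of $x_v$, and set $\|\phi\|=\sum_v|\phi_v|$ and $\phi(S)=\phi(x^S)$. Vectors are identified with linear functions. All input data are rational.

A set is *connected* if it is nonempty and induces a connected subgraph of the comparability graph. Two sets are *related* if some element of one is equal or comparable to some element of the other, and *unrelated* otherwise.

A *minor* of an order is obtained by a sequence of deletions and contractions. Deletion passes to the induced order on the remaining elements. Contraction identifies two elements, one of which covers the other, and takes the transitive closure. Deletion projects out a coordinate of $O$, and contraction passes to a facet $x_i=x_j$ (cf. Stanley [1986]).

We use the familiar connection between ideals and cuts (Picard [1976]). Adjoin a least element $\bot$ and a greatest element $\top$, with the conventions $x_\bot=1$ and $x_\top=0$. By Farkas' lemma, an affine function $f$ that is nonnegative on $O$ can be written as

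$$f(x)=\sum_{i\prec j}y_{ij}(x_i-x_j),\qquad y\ge0,\tag{1}$$

where $i$ and $j$ range over $V\cup\{\bot,\top\}$. Such a $y$ is found by linear programming.

The *network of $f$* has an *up arc* $(i,j)$ of capacity $y_{ij}$ for each term of (1). For $i\prec j$ in $V$ it also has a *down arc* $(j,i)$ of infinite capacity. No arc enters $\bot$ or leaves $\top$, so a path between elements of $V$ is a connected subset of $V$. A *flow* assigns weights $z_Q\ge0$ to directed paths $Q$ subject to the capacities. A path may consist of a single node.

If $u$ precedes or equals $v$ on $Q$ and $x\in O$, then $x_u-x_v$ is at most the sum of $x_i-x_j$ over the up arcs of $Q$. Hence, for any flow and any choice of such nodes $u_Q,v_Q$ on its paths,

$$\sum_Q z_Q(x_{u_Q}-x_{v_Q})\le f(x)\qquad(x\in O).\tag{2}$$

Likewise, if $S$ is an ideal and $c_Q(S)$ counts the arcs of $Q$ that leave $S\cup\{\bot\}$, then

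$$\sum_Q z_Q\,c_Q(S)\le f(S).\tag{3}$$

An *induced minor* of a graph is obtained by deleting nodes and contracting edges. We need the following form of Theorem 1.1 of Korhonen and Lokshtanov [2024].

**The Separator Theorem.** *For each graph $H$ there is a constant $c_H$ with the following property. If $G$ does not contain $H$ as an induced minor, then at most $c_H\sqrt{|E(G)|}$ nodes can be removed so that each component has at most $\frac23|V(G)|$ nodes. Such a set is found by a randomized algorithm in time polynomial in the sizes of $G$ and $H$.*

The output can be checked, so we regard this algorithm as always correct, with polynomial expected running time.

## 3 The Problem

We allow several side constraints.

**The Precedence-Constrained Knapsack Problem (PK):** Given an order $(V,\preceq)$, profits $w\in\mathbb Q^V$, weights $a^1,\dots,a^m\in\mathbb Q_+^V$, and positive capacities $\alpha_1,\dots,\alpha_m$, find an ideal $S$ that maximizes $w(S)$ subject to $a^k(S)\le\alpha_k$ for all $k$.

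The optimal value is $z^*$, the maximum of $w$ on $O$ is $z_0$, and the convex hull of the feasible incidence vectors is $P$.

Let $h\ge2$. An *$h$-pattern* consists of connected sets $B_i$ for $1\le i\le h$ and $E_{ij}$ for $1\le i<j\le h$, such that $E_{ij}$ intersects $B_i$ and $B_j$, and every other pair of these sets is unrelated. The only structural assumption needed is the following.

**Property 1** *The order contains no $h$-pattern.*

This property is inherited by induced suborders. The next proposition shows that it holds, for some $h$, throughout any minor-closed class other than the class of all orders.

**Proposition 1** *If some order on $h$ elements is not a minor of $V$, then $V$ satisfies Property 1.*

**Proof:** Suppose $V$ has an $h$-pattern, and let $U$ be any order on $\{1,\dots,h\}$. We show that $U$ is a minor of $V$.

For $i<j$, take a shortest path from $B_i$ to $B_j$ in the comparability graph on $B_i\cup E_{ij}\cup B_j$. It has at least one inner node, and its inner nodes lie in $E_{ij}$. Call the first of them $e_{ij}=e_{ji}$ and add the others to $B_j$.

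The enlarged sets $B'_1,\dots,B'_h$ are connected and pairwise unrelated. The elements $e_{ij}$ are pairwise incomparable, and $e_{ij}$ is related to $B'_i$ and $B'_j$ but to no other enlarged set. Since $B'_i$ and $B'_j$ are unrelated, their elements comparable to $e_{ij}$ all lie below it or all lie above it.

Retain only the sets $B'_i$ and those $e_{ij}$ for which $i\prec j$ in $U$. Map $B'_i$ to $i$. Map such an $e_{ij}$ to $j$ if its neighbors lie below it, and to $i$ otherwise. This map preserves order, has connected fibers, and induces exactly the relations of $U$. An element lying between two members of a fiber belongs to that fiber, so every fiber with more than one element contains a cover pair. Contracting such pairs one at a time produces $U$. □

**Proposition 2** *Property 1 holds in each of the following cases.*

*(a) $V$ is partitioned into chains, and identifying each chain to a node in the undirected Hasse diagram gives a graph with no $K_h$ minor.*

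*(b) $V\subset\mathbb R^3$, the order is defined by $i\preceq j\iff j-i\in C$ for a pointed convex cone $C\ne\{0\}$, and $h=5$.*

*(c) The comparability graph has no induced path on $h$ nodes.*

**Proof:** Suppose there is an $h$-pattern. Observe first that a graph has a $K_h$ minor if it has connected subgraphs $\bar B_i,\bar E_{ij}$ such that $\bar E_{ij}$ meets $\bar B_i$ and $\bar B_j$ and all other pairs are disjoint.

(a) Enlarge each set of the pattern by all elements lying between two of its members. Each set is now connected in the Hasse diagram. Unrelated sets remain unrelated, so they meet no common chain. Their images give a $K_h$ minor.

(b) For each set of the pattern, take the union of the segments $[i,j]$ with $i\preceq j$ in that set. Project these unions to a plane along a nonzero vector of $C$. Suppose $p\in[i,j]$ and $q\in[k,l]$ have the same projection, and say $q-p\in C$. Then

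$$l-i=(l-q)+(q-p)+(p-i)\in C,$$

so $i\preceq l$. Unrelated sets therefore have disjoint projections, and we obtain a $K_5$ minor in a plane graph.

(c) Take a shortest path from $B_1$ to $B_h$ within the union of $B_1,E_{12},B_2,E_{23},\dots,B_h$. It is induced. It meets every $B_i$, because the sets listed before $B_i$ are unrelated to those listed after it. It thus has at least $h$ nodes. □

Case (a) includes every order whose Hasse diagram has no $K_h$ minor. It also includes the product of such an order with a chain, which models planning over several periods. Case (b) includes open-pit block models whose wall slopes are given by one convex cone. Case (c) includes series-parallel and interval orders.

Property 1 is assumed throughout Sections 4–6.

## 4 Separators

Let $H$ be the graph obtained from $K_h$ by replacing each edge with a path of four edges. Note that $H$ is bipartite. The *contact graph* of a family of connected subsets of $V$ joins two members when they are related.

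**Proposition 3** *For each $\sigma\in(0,1)$ there is a $\beta=\beta(h,\sigma)\in(0,1]$ with the following property. Let $C_t$, $t\in I$, be connected sets with nonnegative weights $\nu_t$ of total at most 1. Suppose the sum of $\nu_t\nu_{t'}$ over the related ordered pairs, including those with $t=t'$, is at most $\beta$. Then members of total weight at most $\sigma$ can be removed so that each component of the remaining contact graph has weight at most $\sigma$. They can be found in expected polynomial time.*

**Proof:** No contact graph contains $H$ as an induced minor, even if members are repeated. Otherwise, taking unions over the branch sets gives connected sets indexed by the nodes of $H$, related exactly when the nodes are adjacent. Let $B_i$ be the union of the sets at the original node $i$ and its neighbors. Let $E_{ij}$ be the union of the sets at the three inner nodes between $i$ and $j$. This is an $h$-pattern.

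Put $N=\lceil4|I|/\sigma\rceil$ and take $\lfloor N\nu_t\rfloor$ copies of $C_t$. The contact graph of the copies has at most $N$ nodes and $\beta N^2$ edges. Apply the Separator Theorem recursively to every component with more than $\sigma N/2$ nodes. There are at most $\lceil\log_{3/2}(2/\sigma)\rceil$ levels, with at most $2/\sigma$ applications per level. Each application removes at most $c_H\sqrt\beta\,N$ nodes. For small enough $\beta$, at most $\sigma N/4$ nodes are removed in all.

Now remove each member that has no surviving copy. These have total weight at most $\sigma/4+|I|/N\le\sigma/2$. Copies of one member are adjacent, so the components of the remaining members correspond to the components of the surviving copies. Each has weight at most $\sigma/2+\sigma/4+|I|/N\le\sigma$. □

For the next result, give the up arcs arbitrary nonnegative lengths and the down arcs length zero. Let $d$ be the resulting directed distance.

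**Proposition 4** *For each $\eta>0$ there is a $\beta'=\beta'(h,\eta)>0$ with the following property. Let $\nu$ be a probability distribution on $V$, let $W\subseteq V$, and let $r>0$. Suppose*

$$\nu\{t\in W:d(s,t)\le4r\}\le\beta'\qquad\text{for all }s\in W.$$

*Call $t,t'\in W$ linked if some $s\in W$ has $d(s,t)\le2r$ and $d(s,t')\le2r$. Then the linked pairs have measure at most $\eta$ under $\nu\times\nu$.*

**Proof:** Since $H$ is bipartite, a graph on $k$ nodes with no subgraph $H$ has $o(k^2)$ edges (Kővári, Sós, and Turán [1954]). Choose $k$ so that $\frac\eta2\binom k2$ edges force a copy of $H$, and put $\beta'=1/(2k)$.

Suppose the conclusion fails. Fix a witness $s$ for each unordered linked pair, and draw $t_1,\dots,t_k$ independently from $\nu$. Join indices $p$ and $q$ if $t_p,t_q$ are linked and their witness $s$ has $d(s,t_l)>4r$ for every $l\notin\{p,q\}$ with $t_l\in W$. Each pair is joined with probability at least $\eta(1-k\beta')=\eta/2$. Some outcome therefore contains a copy of $H$.

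For an edge $pq$ of this copy, let $D_{pq}$ be the union of shortest paths from its witness $s$ to $t_p$ and to $t_q$. This set is connected.

Edges $pq$ and $p'q'$ with no common end give unrelated sets. Indeed, suppose $u\in D_{pq}$ and $u'\in D_{p'q'}$ satisfy $u'\preceq u$. Then $d(s,u)\le2r$ and $d(u,u')=0$, and $u'$ is within distance $2r$ of $t_{p'}$ or $t_{q'}$. This contradicts the definition of the edge $pq$. The case $u\preceq u'$ is symmetric.

Let $B_i$ be the union of the sets $D_e$ over the edges at the original node $i$. Let $E_{ij}$ be the union over the two middle edges between $i$ and $j$. These sets form an $h$-pattern, contrary to Property 1. □

## 5 Flows and Rounding

Throughout this section we fix:

- an affine function $f$ that is nonnegative on $O$, together with its network;
- a probability distribution $\nu$ on $V$;
- a vector $g\in[0,1]^V$, extended by $g_\bot=1$ and $g_\top=0$;
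- a tolerance $\tau\in(0,1/4]$.

The vector $g$ is an estimate of an unknown ideal and need not belong to $O$. Choose a rational $\gamma>0$, depending only on $h$ and $\tau$, such that

$$\sqrt\gamma\le\min\{\tau/18,\ \beta'(h,\beta(h,\tau^2))\}.\tag{4}$$

We consider two kinds of flow.

A *descending flow* uses paths from $s$ to $t$ with $g_s-g_t\ge\tau$, where $s,t\in V\cup\{\bot,\top\}$. For each $v\in V$, the paths with an end at $v$ carry at most $\nu_v$ in total.

A *spread flow* uses paths from $s$ to $t$ with $g_s\ge\tau$ and $g_t\le1-\tau$, where $s,t\in V$ and $s=t$ is allowed. The paths from $s$ to $t$ carry at most $\nu_s\nu_t$ in total.

Maximizing the value $\sum_Qz_Q$ of either kind is a multicommodity flow problem. An optimal flow on polynomially many paths, and an optimal dual solution, can be found in polynomial time.

A large flow will be used to modify $f$. For a constant $\kappa>0$, an *adjustment* is a pair of affine functions $(\psi,\pi)$ such that

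$$\pi\ge0\quad\text{and}\quad\psi\le f+\pi\quad\text{on }O,\tag{5}$$

$$|\psi_v|\le\nu_v\ \ (v\in V),\qquad\|\psi\|\le2\psi(g)/\tau,\qquad\psi(g)\ge\kappa.\tag{6}$$

Thus $\psi$ can be subtracted from $f$ once the penalty $\pi$ has been added. The adjustment is *sound* for an ideal $S$ if $\pi(S)\le\tau\psi(g)$.

**Proposition 5** *There are $\kappa\in(0,\tau]$ and $p>0$, depending only on $h$ and $\tau$, for which the following holds. Given a descending or spread flow of value at least $\gamma$, a randomized polynomial-time procedure either fails or returns an adjustment. For every ideal $S$ with $f(S)\le1$, it returns an adjustment sound for $S$ with probability at least $p$.*

**Proof:** Put

$$\rho=\tfrac12\beta(h,\gamma/9),\qquad\zeta=\tau^2\rho\gamma/4,\qquad\kappa=\tau\gamma\zeta,\qquad p=\tau^2\rho/4.$$

Scale the flow to have value $\gamma$, and write $s_Q,t_Q$ for the ends of $Q$.

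For a descending flow, return $\psi(x)=\sum_Qz_Q(x_{s_Q}-x_{t_Q})$ and $\pi=0$. Condition (5) follows from (2). Condition (6) follows from the bounds at the ends of the paths, since $\psi(g)\ge\tau\gamma$ and $\|\psi\|\le2\gamma$.

Now consider a spread flow. A *random path* is one drawn with probabilities $z_Q/\gamma$. We claim that two independent random paths are related with probability more than $2\rho$.

If not, apply Proposition 3 to the paths with $\sigma=\gamma/9$. For a resulting component $K$, let $A_K$ and $B_K$ be the sets of first and last nodes of its paths. Paths that share a node are related, so the sets $A_K$ are pairwise disjoint, as are the sets $B_K$. The probability of $K$ is at most

$$\min\{\gamma/9,\ \nu(A_K)\nu(B_K)/\gamma\}\le\tfrac13\sqrt{\nu(A_K)\nu(B_K)}.$$

By the Cauchy–Schwarz inequality the components have total probability at most $1/3$. The removed paths have probability at most $1/9$. This is a contradiction, and the claim follows.

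For a node $u$ of $Q$, let $\omega_Q(u)$ be the probability, over a random path $Q'$, that $u$ is the first node of $Q$ for which $\ell(\{u\})$ meets $Q'$. These events are disjoint for different $u$, so $\omega_Q(Q)\le1$. By the claim and symmetry,

$$\mathbb E_Q\,\omega_Q(Q)\ge\rho.$$

The procedure uses one of two constructions, each with probability $1/2$.

*First construction.* Return

$$\psi(x)=\sum_Qz_Q\,\omega_Q(Q)\,x_{s_Q},\qquad\pi(x)=\sum_Qz_Q\sum_{u\in Q}\omega_Q(u)\,x_u.$$

Averaging (2) gives (5). The flow starting at $v$ is at most $\nu_v$, and $\psi(g)\ge\tau\|\psi\|\ge\tau\gamma\rho$, so (6) holds. The adjustment is sound for $S$ whenever

$$\mathbb E_Q\,\omega_Q(Q\cap S)\le\tau^2\rho.\tag{7}$$

*Second construction.* Draw a random path $Q$. Starting at 0, assign to its nodes consecutive half-open intervals of lengths $\omega_Q(u)$, in the order of the path. Draw $\xi$ uniformly from $[0,1]$, and fail if $\xi+\zeta>\omega_Q(Q)$. Otherwise let $D$ be the set of nodes whose intervals meet $[\xi,\xi+\zeta)$.

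Since $\omega_Q(D)\ge\zeta$, the paths $Q'$ that meet $\ell(D)$ carry flow at least $\gamma\zeta$. Choose a node $v_{Q'}\in\ell(D)$ on each of them. With sums over these paths only, return

$$\psi(x)=\sum_{Q'}z_{Q'}(1-x_{t_{Q'}}),\qquad\pi(x)=\sum_{Q'}z_{Q'}(1-x_{v_{Q'}}).$$

Again (2) gives (5). The flow ending at $v$ is at most $\nu_v$, and $\psi(g)\ge\tau\|\psi\|\ge\kappa$, so (6) holds. If $D\subseteq S$, then $\pi(S)=0$.

It remains to bound the probability of this event when (7) fails. The nodes of $Q\cap S$ form at most $c_Q(S)+1$ runs along $Q$. By (3), the expected number of runs is at most $1/\gamma+1\le2/\gamma$. The construction succeeds with $D\subseteq S$ whenever $[\xi,\xi+\zeta)$ lies in the interval of a single run. This has probability at least

$$\mathbb E_Q\,\omega_Q(Q\cap S)-2\zeta/\gamma\ \ge\ \tau^2\rho/2.$$

Whether or not (7) holds, a sound adjustment is returned with probability at least $p$. □

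When neither kind of flow is large, the estimate can be rounded.

**Proposition 6** *Suppose every descending flow and every spread flow has value less than $\gamma$. Then a random ideal $X$ can be generated in expected polynomial time such that $\mathbb E f(X)\le\tau$ and*

$$\mathbb E\,|b(X)-b(g)|\le6\tau$$

*for every affine function $b$ with $|b_v|\le\nu_v$ for all $v$.*

**Proof:** The dual of the descending flow problem gives nonnegative lengths $\lambda$ on the up arcs and nonnegative prices $q_v$, with $q_\bot=q_\top=0$, such that

$$\sum_ey_e\lambda_e+\sum_v\nu_vq_v\le\gamma,\qquad\lambda(Q)+q_{s_Q}+q_{t_Q}\ge1$$

for every path allowed in that problem. The dual of the spread flow problem gives nonnegative $\lambda'$ and $q'$ such that

$$\sum_ey_e\lambda'_e+\sum_{s,t}\nu_s\nu_tq'_{st}\le\gamma,\qquad\lambda'(Q)+q'_{s_Qt_Q}\ge1$$

for every path allowed there. Let $d$ be the distance for the lengths $\lambda+\lambda'$.

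The pairs $(s,t)$ with $g_s\ge\tau$, $g_t\le1-\tau$, and $d(s,t)<1/2$ have $q'_{st}>1/2$, so they have measure at most $2\gamma$. Discard each $s$ whose partners $t$ in such pairs have measure more than $\sqrt\gamma$. Discard also each $v$ with $q_v>1/4$. The discarded elements have measure at most $2\sqrt\gamma+4\gamma$. For the remaining set $V_1$ we have

$$d(s,t)<1/2\ \Longrightarrow\ g_s<g_t+\tau\qquad(s,t\in V_1\cup\{\bot,\top\}).\tag{8}$$

Let $W=\{v\in V_1:\tau\le g_v\le1-\tau\}$ and $r=1/9$. For $t\in W$, let $C_t$ be the union of shortest paths to $t$ from all $s\in W$ with $d(s,t)\le r$. This set is connected and contains $t$.

If $C_t$ and $C_{t'}$ are related, then $t$ and $t'$ are linked in the sense of Proposition 4. To see this, suppose $u'\in C_{t'}$ and $u'\preceq u$, where $u$ lies on the chosen path from $s$ to $t$. Then $d(s,t)\le r$ and $d(s,t')\le2r$.

Since $4r<1/2$, condition (4) and Proposition 4 show that the related pairs have measure at most $\beta(h,\tau^2)$. Apply Proposition 3 to the sets $C_t$. After a further measure of at most $\tau^2$ is discarded, $W$ is divided into parts $W_1,W_2,\dots$, each of measure at most $\tau^2$. Two surviving elements $s,t$ with $d(s,t)\le r$ lie in the same part, because $s\in C_s\cap C_t$. By (4), the total discarded measure is at most $\tau$.

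Draw independent uniform numbers $\theta_1,\theta_2,\ldots\in[0,1]$ and $R\in[0,r]$. Define

$$A=\{\bot\}\cup\{v\in V_1:g_v>1-\tau\}\cup\bigcup_k\{v\in W_k:g_v\ge\theta_k+2\tau\},$$

$$X=\{v\in V:d(A,v)\le R\}.$$

Down arcs have length zero, so $X$ is an ideal. Every $s\in A$ has $g_s\ge2\tau$, so (8) gives $d(A,\top)>r$. Thus $f(X)$ is the capacity of the arcs leaving the ball of radius $R$ about $A$. An up arc $e$ leaves this ball with probability at most $(\lambda_e+\lambda'_e)/r$. Hence $\mathbb Ef(X)\le18\gamma\le\tau$.

We compare $X$ with a simpler random vector $Y$. For $v\in W_k$, let $Y_v=1$ if $g_v>\theta_k$ and $Y_v=0$ otherwise. For all other $v$, let $Y_v=g_v$. Then $\mathbb EY=g$. The parts are independent, so the variance of $b(Y)$ is at most $\sum_k\nu(W_k)^2\le\tau^2$. Therefore $\mathbb E|b(Y)-b(g)|\le\tau$.

Consider an element $v$ that was not discarded.

- If $g_v>1-\tau$, then $v\in X$. If $g_v<\tau$, then $v\notin X$ by (8). In both cases $|x^X_v-Y_v|\le\tau$.
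- If $v\in W_k$ and $g_v>1-2\tau$, then $x^X_v=Y_v=1$ whenever $\theta_k\le1-4\tau$.
- If $v\in W_k$ and $g_v\le1-2\tau$, then any $s\in A$ with $d(s,v)\le r$ has $g_s<g_v+\tau\le1-\tau$. Such an $s$ lies in $W_k$, so $g_v>\theta_k$. Thus $x^X_v\le Y_v$, and the two differ only when $g_v-2\tau<\theta_k<g_v$.

In every case $\mathbb E|x^X_v-Y_v|\le4\tau$. Including the discarded elements gives $\mathbb E|b(X)-b(Y)|\le5\tau$, which completes the proof. □

## 6 The Algorithm

We first treat side constraints of arbitrary sign. Below, $L$ is the length of the input, $F$ is a function of its arguments only, and the exponent $O(1)$ is an absolute constant.

**Theorem 1** *Let $V$ satisfy Property 1, let $f^0$ be an affine function that is nonnegative on $O$, and let $0<\varepsilon\le1$. Let $a^1,\dots,a^m$ be vectors of arbitrary sign, and suppose $S^*$ minimizes $f^0$ among the ideals with $a^k(S)\le\alpha_k$ for all $k$. A randomized algorithm with expected running time $F(h,m,\varepsilon)L^{O(1)}$ finds, with probability at least $1/2$, an ideal $X$ such that*

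$$f^0(X)\le(1+\varepsilon)f^0(S^*),\qquad a^k(X)\le\alpha_k+\varepsilon\|a^k\|\quad(k=1,\dots,m).$$

Zero rows can be dropped, and with no rows the problem is a linear program. So assume $m\ge1$ and $\|a^k\|=1$ for all $k$. Assume for now that $f^0(S^*)\le1$.

The algorithm uses the constants

$$\delta=\frac{\varepsilon}{70m},\qquad M_0=\lceil m\,e^{24/\delta}\rceil.$$

Only finitely many powers of 2 lie between $\delta/(2M_0)$ and $\delta$. Let $\kappa$ and $p$ be the least of the constants of Proposition 5 over these values of $\tau$. Put

$$\eta=\kappa/2,\qquad N=\left\lceil\frac{n+1}{\delta\eta^2}\right\rceil,\qquad T=\lceil(4/\kappa+1)(2/\eta^2+1)\rceil.$$

The algorithm maintains a nonnegative function $f$ on $O$ and an estimate $g$. It also maintains an affine function $\phi$, which holds what has been subtracted from $f$, and a vector $\mu$, which bounds the coefficients of $\phi$ and of every $a^k$ in absolute value. There are two operations.

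To *correct with $b$*, where $|b_v|\le\nu_v$, replace each $g_v$ by $g_v-\eta b_v/\nu_v$, reading $0/0$ as 0. Then move each coordinate to the nearest point of $[0,1]$ and round it down to a multiple of $1/N$.

To *accept $(\psi,\pi)$*, round the coefficients and constant term of $\psi$ down, and those of $\pi$ up, to multiples of $1/N$. With the resulting functions $\bar\psi,\bar\pi$, set

$$f\leftarrow f+\bar\pi-\bar\psi,\qquad\phi\leftarrow\phi+\bar\psi,\qquad\mu_v\leftarrow\mu_v+|\bar\psi_v|.$$

Rounding preserves (5), so $f$ remains nonnegative on $O$.

**Algorithm 1**

**Input:** The order $V$, the function $f^0$, and the vectors $a^1,\dots,a^m$.

**Output:** An ideal, or failure.

Begin with $f=f^0$, $\phi=0$, $g=0$, and $\mu_v=\sum_k|a^k_v|$. Repeat the following steps, failing if no ideal is produced within $T$ iterations.

1. Let $M=\mu(V)$, and fail if $M>M_0$. Let $\nu=\mu/M$, and let $\tau$ be the largest power of 2 not exceeding $\delta/M$.
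2. Draw $k$ uniformly from $\{1,\dots,m+3\}$.
3. If $k\le m$, correct with $a^k/M$. If $k=m+1$, correct with $\phi/M$.
4. If $k\ge m+2$, solve the two flow problems of Section 5.
   - If both values are less than $\gamma$, output the ideal of Proposition 6 and stop.
   - Otherwise run the procedure of Proposition 5, failing if it fails. Correct with $\psi$ if $k=m+2$, and accept $(\psi,\pi)$ if $k=m+3$.

**Proof of Theorem 1:** Call an iteration *good* if its random choices obey the following rules.

- If some $b\in\{a^1/M,\dots,a^m/M,\phi/M\}$ has $b(g)-b(S^*)>\tau$, it corrects with such a $b$.
- Otherwise it performs Step 4. If that step does not output an ideal, it obtains an adjustment sound for $S^*$. It accepts the adjustment if $\psi(S^*)\ge\psi(g)/2$, and corrects with $\psi$ if not.

While $f(S^*)\le1$ and $M\le M_0$, an iteration is good with conditional probability at least $p/(m+3)$. We show that good iterations preserve these two bounds and lead to an output within $T$ iterations.

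Consider a good acceptance, and let $G=\psi(g)\ge\kappa$. Rounding changes the value of either function on $O$ by at most $(n+1)/N\le\delta G$. Hence

$$\bar\psi(S^*)\ge G/2-\delta G,\qquad\bar\pi(S^*)\le2\delta G.$$

So $f(S^*)$ falls by at least $G/4$. It begins at no more than 1 and stays nonnegative. The numbers $G$ therefore sum to at most 4, and there are at most $4/\kappa$ acceptances.

By (6) and $\tau>\delta/(2M)$, an acceptance increases $M$ by at most

$$2G/\tau+\delta G\le3G/\tau\le6GM/\delta.$$

Consequently $M\le m\exp(6\sum G/\delta)\le M_0$ at all times. Furthermore, $f+\phi-f^0$ is the sum of the accepted penalties, so

$$f^0\le f+\phi\ \text{ on }O,\qquad\phi(S^*)\le f^0(S^*)+8\delta.\tag{9}$$

Between acceptances $\nu$ is fixed. Consider

$$\Phi=\sum_v\nu_v\,(g_v-x^{S^*}_v)^2\in[0,1].$$

A good correction has $b(g)-b(S^*)\ge\eta$. Its first step changes $\Phi$ by

$$-2\eta\,(b(g)-b(S^*))+\eta^2\sum_vb_v^2/\nu_v\le-\eta^2.$$

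Moving to $[0,1]$ does not increase $\Phi$, and rounding increases it by at most $2/N\le\eta^2/2$. There are thus at most $2/\eta^2$ consecutive good corrections. It follows that, with probability at least $(p/(m+3))^T$, the algorithm reaches an output through good iterations only.

At that point the first rule gives

$$a^k(g)\le a^k(S^*)+\delta,\qquad\phi(g)\le\phi(S^*)+\delta.$$

By Proposition 6 and $\tau M\le\delta$, the quantity

$$f(X)+|\phi(X)-\phi(g)|+\sum_k|a^k(X)-a^k(g)|$$

has expectation at most $(6m+7)\delta$. With probability at least $1/2$ it is at most $(12m+14)\delta$. Since $(12m+23)\delta\le\varepsilon/2$, these bounds and (9) give

$$f^0(X)\le f^0(S^*)+\varepsilon/2,\qquad a^k(X)\le a^k(S^*)+\varepsilon/2.\tag{10}$$

One run therefore achieves (10) with a probability bounded below in terms of $h$, $m$, and $\varepsilon$ alone. A number of repetitions depending only on these parameters raises the probability to $1/2$.

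In every run, the entries of $f$, $\phi$, $\mu$, and $g$ differ from their initial values by multiples of $1/N$ of magnitude $O(T)$. Each iteration thus takes expected time $F(h,m,\varepsilon)L^{O(1)}$.

Finally we remove the assumption $f^0(S^*)\le1$. Scale $f^0$ to have integer data, and apply the above to $f^0/\Delta$ for $\Delta=1,2,4,\dots$, continuing until $\Delta$ exceeds the maximum of $f^0$ on $O$. Among all outputs that satisfy the relaxed constraints, keep one of least value. If $f^0(S^*)>0$, some $\Delta$ lies between $f^0(S^*)$ and $2f^0(S^*)$, and (10) gives the theorem. If $f^0(S^*)=0$, then $\Delta=1$ gives $f^0(X)\le1/2$, so $f^0(X)=0$. □

For knapsack constraints the violation can be made proportional to the capacity, however small the capacity is in comparison with the total weight. The reduction uses the Lagrangian argument mentioned in the introduction.

**Theorem 2** *Let $V$ satisfy Property 1 and let $0<\varepsilon\le1$. For any instance of PK on $V$, with profits of arbitrary sign, a randomized algorithm with expected running time $F(h,m,\varepsilon)L^{O(1)}$ finds, with probability at least $1/2$, an ideal $X$ such that*

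$$w(X)\ge z^*-\varepsilon(z_0-z^*),\qquad a^k(X)\le(1+\varepsilon)\alpha_k\quad(k=1,\dots,m).$$

**Proof:** Scale $w$ to be integral. Let $S^*$ be optimal and put $D=z_0-z^*$. By trying all relevant powers of 2 as before, we may assume that a number $\Delta$ is known with $D\le\Delta\le2D$, or with $\Delta=1$ if $D=0$.

Let $b=\sum_ka^k/\alpha_k$, so that $b(S^*)\le m$. Put $\lambda=\varepsilon\Delta/(8m)$ and find an ideal $U$ that maximizes $w-\lambda b$. Comparing $U$ with $S^*$ gives $\lambda b(U)\le D+\lambda m$. Hence $b(U)\le9m/\varepsilon$, and

$$a^k(U)\le9m\alpha_k/\varepsilon.$$

Comparing $U$ with $U\cup S^*$ gives $w(S^*\setminus U)\le\lambda m$. So $S^*\cap U$ is a feasible ideal with

$$z_0-w(S^*\cap U)\le D+\varepsilon\Delta/8.$$

Apply Theorem 1 to the order $U$, with $f^0=z_0-w$ and accuracy $\varepsilon^2/(9m)$. The resulting $X$ is an ideal of $V$ with $a^k(X)\le(1+\varepsilon)\alpha_k$ and

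$$z_0-w(X)\le(1+\varepsilon/9)(D+\varepsilon\Delta/8).$$

If $D>0$, the right side is at most $(1+\varepsilon)D$. If $D=0$, it is less than 1, and so $w(X)=z_0$. □

In both theorems, repetition makes the probability of failure exponentially small.

Theorem 2 also produces valid inequalities with a prescribed left side, which is the task that arises in lifting. When the algorithm succeeds,

$$w(x)\le\frac{w(X)+\varepsilon z_0}{1+\varepsilon}$$

is valid for $P$. Measure the depth of an inequality by how far its right side lies below $z_0$. This one has at least $1/(1+\varepsilon)$ times the depth of any inequality with the same left side that is valid for the capacities $(1+\varepsilon)\alpha_k$.

## 7 Two Consequences

The first consequence concerns graph partitioning.

**Corollary 1** *Let $G$ be a graph with no $K_h$ minor, with nonnegative edge costs and nonnegative node weights of total $W$. Suppose some node set of weight $\alpha$ has a cut of cost $c^*$. In expected time $F(h,\varepsilon)L^{O(1)}$ one can find, with probability at least $1/2$, a node set of weight within $\varepsilon W$ of $\alpha$ whose cut costs at most $(1+\varepsilon)c^*$.*

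*The same holds for directed cuts in a digraph whose underlying graph is $G$. It also holds for vertex separators with nonnegative node costs and prescribed weights on the two sides.*

**Proof:** We may assume $h\ge4$. Order the nodes and edges of $G$ by placing each edge below its two ends. The Hasse diagram is a subdivision of $G$, so Proposition 2(a) applies. Let

$$f^0(x)=\sum_{e=uv}c_e\,(2x_e-x_u-x_v).$$

This function is nonnegative on $O$. Its least value among the ideals with a given node set is the cost of the cut of that set. Apply Theorem 1 with the two inequalities that fix the weight at $\alpha$. For directed cuts, let an arc from $u$ to $v$ along the edge $e$ contribute its cost times $x_e-x_v$.

For vertex separators, take two elements $v'$ and $v''$ for each node $v$. Let $u'\prec v''$ when $u=v$ or $u$ is adjacent to $v$. Proposition 2(a) applies with the chains $\{v',v''\}$. An ideal divides the nodes into those with two, one, or no elements selected. The middle class separates the other two, and every separation arises in this way. Apply Theorem 1 with $f^0(x)=\sum_vc_v(x_{v'}-x_{v''})$ and the four inequalities that fix the weights of the two sides. □

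The second consequence is that, under standard assumptions, Theorem 1 covers every minor-closed class for which such a result is possible. The *expansion* of a set $S$ in a $d$-regular graph is the number of edges leaving $S$ divided by $d|S|$. The Small-Set Expansion Hypothesis of Raghavendra and Steurer [2010] asserts that for every $\eta>0$ there is a $\theta>0$ for which it is NP-hard to distinguish two kinds of regular graphs on $n$ nodes. In the first kind some set of $\theta n$ nodes has expansion at most $\eta$. In the second, every such set has expansion at least $1-\eta$.

**Corollary 2** *Assume the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. On a minor-closed class of orders, the guarantee of Theorem 1 can be achieved in randomized polynomial time for all fixed $m$ and $\varepsilon$ if and only if the class does not contain every finite order.*

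**Proof:** Sufficiency follows from Proposition 1 and Theorem 1, and needs neither assumption.

Suppose the guarantee can be achieved on all orders. Take $\eta=1/10$ and $\varepsilon=\theta/10$, and use the first construction in Corollary 1 with unit costs and weights. On a graph of the first kind, it finds a set whose size is within $\theta n/10$ of $\theta n$ and whose cut has at most $2d\theta n/10$ edges. Correcting the size adds at most $d\theta n/10$ edges to the cut. The resulting set has expansion at most $3/10$, which distinguishes the two kinds of graph. □

Some violation of the constraints in Theorem 1 is unavoidable unless $\mathrm{NP}\subseteq\mathrm{BPP}$, since two rows on an antichain already express the subset sum problem. The error in the objective is a different matter. It is left open whether, under Property 1, an ideal with profit at least $z^*$ and weights at most $(1+\varepsilon)\alpha_k$ can be found in polynomial time.
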